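# Correcting Strings Continuously: A Square-Root Law for Balls and Regular Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A correction Oracle replaces every string by a string of a target language and leaves correct strings unchanged. We ask whether she can give close answers to close queries in the edit distance, even if she may answer approximately. For balls of strings with a centre of length $n$, the optimal Lipschitz constant is $\Theta(\sqrt n)$ in the worst case, and a simple polynomial-time Oracle attains it. Approximation is essential: on some balls of radius $r=\Theta(n)$, the Lipschitz constant and the additive error of every Oracle sum to at least $r$. As a function of the radius alone, the worst-case constant lies between $r/12$ and $r$. Regular languages obey the same square-root law: each has an Oracle with constant $O(\sqrt n)$ on queries of length at most $n$, and this is optimal. Finally, it is undecidable whether the language of a finite automaton has a Lipschitz Oracle. When it has one, no computable function of the number of states bounds the best constant.

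**Keywords:** correction queries, edit distance, balls of strings, Lipschitz retractions, regular languages, undecidability

## 1. Introduction

Did you mean *cold*, or did you mean *warm*? Imagine a spelling checker that knows only these two words, and type *cold*, *cord*, *card*, *ward*, *warm*. You never change more than one letter, yet at some point all four letters of the suggestion change at once. The checker is not to blame, since its dictionary offers nothing in between. One would expect better from a dictionary in one piece, such as the set of all strings close to a given word.

These sets are the *balls of strings*. Becerra-Bonache, de la Higuera, Janodet and Tantini (2008) showed how to learn them from an Oracle who answers each query with a closest string of the ball. They also experimented with an approximate Oracle. In their conclusion they proposed that a realistic approximate Oracle should be Lipschitz continuous, so that a Learner cannot remove her errors by asking many similar queries and taking a vote.

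This proposal raises a prior question: *does such an Oracle exist?* The constant they suggest, smaller than 1, is possible only for a language with a single string. What matters is therefore how large the constant has to be.

Our first aim is to answer this question for balls. We construct an Oracle with constant $6\sqrt n+2$, where $n$ is the length of the centre, whatever the radius and the alphabet. We then prove that the square root is necessary, and that accurate Oracles can be forced to have a constant of order $n$.

Our second aim is to treat the regular languages. The same construction works for them, but deciding which of them admit a bounded constant is at least as hard as recognizing contractible spaces, which no algorithm can do.

Section 2 discusses the background and Section 3 gives the definitions. Section 4 contains the Oracle for balls (4.1, 4.2) and the lower bounds (4.3, 4.4). Section 5 deals with regular languages, and Section 6 lists what remains open.

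## 2. Motivations and Related Work

### 2.1 Why Would One Expect Continuity?

For a disk in the plane, the closest-point map is 1-Lipschitz. In any normed space, radial projection onto a ball returns a closest point and is 2-Lipschitz. Discreteness is no obstacle either. In the Hamming distance, keep the first $r$ differences between the query and the centre and undo the others. This Oracle is again exact and 2-Lipschitz.

With the edit distance, "the differences" depend on an alignment, and two neighbouring queries may have very different optimal alignments. One may hope to hide these changes by answering approximately. Our results measure how far this can be done.

### 2.2 What Is Already Known?

Work on imperfect corrections has concentrated on their accuracy. This is true of the random model of Becerra-Bonache et al. (2008), and of the perturbed contrastive examples that Alavi Razavi Ravari et al. (2026) study for half-spaces.

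For regular languages, Wagner (1974) computes a closest string efficiently. Benedikt et al. (2013) decide whether a bounded number of edits repairs every string of one regular language into another. Neither result compares the repairs of two different strings.

Samanta et al. (2013) and Henzinger et al. (2014) do compare outputs on close inputs. The latter prove that Lipschitz robustness of transducers is undecidable in a setting with general similarity functions. There the map is given and must be verified. Here only the language is given, and we ask whether any map at all will do. We know of no earlier bounds for this question, for balls or for regular languages.

### 2.3 Where Do the Tools Come From?

Our Oracle for balls uses the monotonicity of the edit distance table along its diagonals (Ukkonen, 1985). Lemma 9 is a periodic variant of the self-matching property of synchronization strings (Haeupler and Shahrasbi, 2017). The obstruction in Lemma 10 is analogous to the failure of almost convexity in groups (Cannon, 1987).

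The idea of encoding a contractibility problem in a finite specification comes from distributed computing (Herlihy and Rajsbaum, 1997; Gafni and Koutsoupias, 1999). Turning undecidability into non-computable geometric bounds is a method of Nabutovsky (1995).

## 3. Definitions

The alphabet $\Sigma$ is finite and has at least two letters, two of which we call $0$ and $1$. The empty string is $\lambda$. We write $w[i..j]$ for the letters of $w$ in positions $i$ to $j$, omitting positions that do not exist. All languages are nonempty.

### 3.1 Edit Distance and Alignments

The *edit distance* $d(u,v)$ is the least number of insertions, deletions and substitutions that turn $u$ into $v$. Strings at distance 1 are *neighbours*. A map on strings is *$k$-Lipschitz* if it multiplies distances by at most $k$. It suffices to check this on neighbours.

**Definition 1 (Alignment)** *An alignment from $u$ to $v$ is a strictly increasing partial map $\alpha$ from the positions of $u$ to those of $v$. Its cost is the number of unpaired positions in both strings, plus the number of pairs whose letters differ. Its shift at a paired position $i$ is $\alpha(i)-i$.*

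The minimum cost of an alignment is $d(u,v)$ (Wagner and Fischer, 1974). We compose alignments as partial maps, from right to left.

**Proposition 2**

1. *An alignment and its inverse have the same cost. The cost of $\beta\alpha$ is at most the sum of the costs of $\alpha$ and $\beta$.*
2. *No shift exceeds the cost in absolute value. Two paired positions have the same shift if no unpaired position lies between them or between their images.*
3. *If $|u|=|v|$ and positions $i_1<\dots<i_j$ have shifts $s_1,\dots,s_j$, then the cost is at least $|s_1|+|s_2-s_1|+\dots+|s_j-s_{j-1}|+|s_j|$.*

**Proof** Follow an unpaired position or a mismatched pair of $\beta\alpha$ through the middle string. One meets an unpaired position or a mismatched pair of $\alpha$ or $\beta$, and none is met twice. This gives the first item.

The shift at $i$ is the number of unpaired positions before $\alpha(i)$ in $v$, minus the number before $i$ in $u$. This difference starts at $0$, changes by one at each unpaired position, and ends at $|v|-|u|$. The other items follow. ■

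### 3.2 Balls and Oracles

The *ball* of centre $o$ and radius $r\in\mathbb N$ is $B_r(o)=\{w: d(o,w)\le r\}$. Following a shortest derivation from $o$ to $w$ shows that
$$d(w,B_r(o))=\max(0,\,d(o,w)-r).$$
We identify the answer YES with returning the query itself.

**Definition 3 (Oracle)** *An Oracle for $L$ is a map $R:\Sigma^*\to L$ with $R(w)=w$ for all $w\in L$. Her error is*
$$\mathrm{err}(R)=\sup_w\big(d(w,R(w))-d(w,L)\big).$$

Error $0$ corresponds to the correction queries of Becerra-Bonache et al. (2008). In general we require neither accuracy nor computability.

**Definition 4 (Lipschitz Constants)** *Let $\kappa_n(R)$ be the maximum of $d(R(w),R(w'))$ over neighbours $w,w'$ of length at most $n$, and let $\kappa(R)=\sup_n\kappa_n(R)$. Let $\kappa_n(L)$ and $\kappa(L)$ be the minima of these quantities over all Oracles for $L$.*

**Proposition 5** *Let $|w|,|w'|\le n$ and $\kappa_n(R)\le k$. Then $d(R(w),R(w'))\le k\,d(w,w')$. If moreover $w'\in L$, then $d(w,R(w))\le (k+1)\,d(w,w')$.*

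**Proof** A shortest derivation that performs its deletions first only visits strings of length at most $n$. This gives the first inequality. The second follows from $R(w')=w'$ and the triangle inequality. ■

## 4. Correcting into a Ball

### 4.1 Technicalities

We begin with the effect of cutting a string.

**Proposition 6** *Deleting the first $t$ letters (all of them, if there are fewer) is 1-Lipschitz, and so is deleting the last $t$ letters. Keeping only the first $t$ letters is 2-Lipschitz.*

**Proof** Neighbours that differ by a substitution cause no difficulty, so consider $uv$ and $uav$. For the first map it suffices to take $t=1$. If $u\ne\lambda$, the results still differ by one insertion. If $u=\lambda$, they are $v$ without its first letter, and $v$. The second map is symmetric. For the third, the inserted letter pushes at most one letter beyond the cut. ■

Our Oracle first deforms the query gradually, in a way that keeps the language near itself, and then corrects the result exactly. The deformation runs for a time equal to the *square* of the distance from the query to the language.

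**Lemma 7** *Let $L$ be a language, $c\in\mathbb N$, and $H_0,H_1,\dots$ maps from $\Sigma^*$ to itself such that:*

1. *$H_0(w)=w$ for all $w\in L$;*
2. *each $H_t$ is 2-Lipschitz, and $d(H_t(w),H_{t+1}(w))\le1$ for all $w$;*
3. *$d(H_t(w),L)\le c$ for all $w\in L$ and all $t$.*

*Let $R(w)$ be any string of $L$ closest to $H_{e^2}(w)$, where $e=d(w,L)$. Then $R$ is an Oracle for $L$.*

*Say that $w$ has settled at time $T$ if $d(H_T(w),L)\le c$ and $H_t(w)=H_T(w)$ for all $t\ge T$. If two neighbours $w,w'$ have settled at time $T$, then*
$$d(R(w),R(w'))\le 6\sqrt T+2c+2.$$

**Proof** The first condition makes $R$ an Oracle. Put $f=\min(e,\sqrt T)$ and $v=H_{e^2}(w)=H_{f^2}(w)$. Define $f'$ and $v'$ from $w'$ in the same way.

If $e\le\sqrt T$, comparing $w$ with a closest string of $L$ gives $d(v,L)\le 2e+c$. Otherwise $v=H_T(w)$ and $d(v,L)\le c$. In both cases $d(v,R(w))\le 2\sqrt T+c$, and the same bound holds for $d(v',R(w'))$.

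Since $|f-f'|\le1$, we have $|f^2-f'^2|\le2\sqrt T$. The second condition then gives $d(v,v')\le 2\sqrt T+2$. Adding the three distances proves the lemma. ■

### 4.2 An Oracle for Every Ball

For a ball, the deformation overwrites the query with the centre, from left to right.

**Algorithm 1** SMOOTH_CORRECTION

**Require:** a centre $o$ of length $n$, a radius $r$, a query $w$
**Ensure:** a string of $B_r(o)$

1. $e\leftarrow\max(0,\,d(o,w)-r)$
2. $t\leftarrow\min(e^2,n)$
3. $v\leftarrow o[1..t]\;w[t+1..n+r]$
4. **return** any string of $B_r(o)$ closest to $v$

Two edit distance computations suffice to run it. For example, take the ball $B_1(0000)$. The query $1100$ has $e=1$ and is answered by $0100$. The query $1110$ has $e=2$ and is answered by $0000$.

**Theorem 8** *Algorithm 1 is a $(6\sqrt n+2)$-Lipschitz Oracle. Every ball satisfies*
$$\kappa(B_r(o))\le\min\big(r,\;6\sqrt{|o|}+2\big).$$

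**Proof** Let $H_t(w)=o[1..t]\,w[t+1..n+r]$ for $t\le n$, and $H_t=H_n$ for $t>n$. We check the conditions of Lemma 7 with $c=0$.

Strings of the ball have length at most $n+r$, so $H_0$ fixes them. Each $H_t$ is 2-Lipschitz by Proposition 6. Passing from $H_t(w)$ to $H_{t+1}(w)$ takes at most one substitution or insertion. For $w$ in the ball, Proposition 6 gives
$$d(o,H_t(w))\le d\big(o[t+1..n],\,w[t+1..|w|]\big)\le d(o,w)\le r.$$

Finally, $H_n(w)$ is always $o$ followed by at most $r$ letters. So every string has settled at time $n$, and Lemma 7 applies.

The bound $r$ is achieved by answering $o$ to every query outside the ball. ■

### 4.3 The Square Root Is Necessary

We shall find a cycle of strings that passes through the centre and just leaves the ball on its far side. The Oracle must either jump across the missing arc or travel back around the cycle.

Let $X:\mathbb Z\to\{0,1\}$ have period $p$. For $a\in\mathbb Z$, put
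$$w_a=X(1-a)\,X(2-a)\cdots X(n-a).$$
Then $w_{a+p}=w_a$ and $d(w_a,w_{a+1})\le2$. In particular,
$$d(w_0,w_a)\le 2\lfloor p/2\rfloor\quad\text{for all } a. \tag{1}$$
We first choose $X$ so that cheap alignments must respect the period.

**Lemma 9** *There is an integer $C\ge2$ such that, for all $p\ge C$ and $n\ge Cp$, some $X$ has the following property. For all $a,b$, every alignment from $w_a$ to $w_b$ of cost at most $2p$ pairs at least $3n/4$ positions with a shift congruent to $b-a$ modulo $p$.*

**Proof** Consider an alignment of cost at most $\varepsilon p$ from a factor of $X$ of length $p$ to another factor of $X$. Describe it by the starting indices of the two factors modulo $p$, and by its sequence of columns, each labelled as a match, a substitution, a deletion or an insertion. There are at most $2p$ columns, so the number of descriptions is at most
$$2p^3\sum_{j\le\varepsilon p}\binom{2p}{j}3^j .$$
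Fix $\varepsilon\le1/20$ small enough that this is at most $2^{p/40}$ for all large $p$.

Call a description *bad* if at least $p/10$ of its matches join indices of $X$ that differ modulo $p$. These matches define a graph on $\mathbb Z/p\mathbb Z$. It has at least $p/10$ non-isolated vertices, because the indices of the first factor are distinct modulo $p$. Hence it contains a forest with at least $p/20$ edges.

If the period of $X$ is drawn uniformly at random, all these matches hold with probability at most $2^{-p/20}$. By the union bound, some $X$ realizes no bad description.

Now take an alignment from $w_a$ to $w_b$ of cost at most $2p$, and cut it after every $p$ positions of $w_a$. At most $2/\varepsilon$ pieces cost more than $\varepsilon p$. In every other complete piece, all but $(\varepsilon+1/10)p$ positions are matched with a congruent index of $X$, which means that their shift is congruent to $b-a$. The total number of exceptions is at most $3n/20+(2/\varepsilon+1)p$. This is at most $n/4$ when $C$ is large enough. ■

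**Lemma 10** *Take $X$ as in Lemma 9, $o=w_0$ and $r<p$. Let $R$ be an Oracle for $B_r(o)$, and put $u_a=R(w_a)$ and $e=\max_a d(w_a,u_a)$. Then for some $a$,*
$$d(u_a,u_{a+1})\ge2\min(p-r,\;p-e-1).$$
*In particular, $\kappa(R)\ge\min(p-r,\,p-e-1)$.*

**Proof** We may assume $e<p$. Choose alignments $\alpha_a$ from $o$ to $u_a$ of cost at most $r$, and $\delta_a$ from $u_a$ to $w_a$ of cost at most $e$. Let these choices depend only on $a$ modulo $p$.

The alignment $\delta_a\alpha_a$ costs less than $2p$. Let $I_a$ be the set of positions that it pairs with a shift congruent to $a$. By Lemma 9, $|I_a|\ge3n/4$. Two different shifts $s,s'$ on $I_a$ would force a cost of at least
$$|s|+|s-s'|+|s'|\ge2|s-s'|\ge2p.$$
So the shift has a single value $s_a$ on $I_a$.

The differences $s_{a+1}-s_a$, for $0\le a<p$, are congruent to $1$ modulo $p$ and sum to $0$. Hence one of them is at most $1-p$. Fix such an $a$. Let $\beta$ be an optimal alignment from $u_a$ to $u_{a+1}$, of cost $D$. If $D\ge2(p-r)$ we are done, so suppose $D<2(p-r)$.

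The alignment $\alpha_{a+1}^{-1}\beta\alpha_a$ from $o$ to itself then costs less than $2p$. By Proposition 2(3), its shifts are smaller than $p$ in absolute value. By Lemma 9, it therefore fixes at least $3n/4$ positions. One of these, say $i$, lies in $I_a\cap I_{a+1}$.

We have $\beta\alpha_a(i)=\alpha_{a+1}(i)$. So the alignment $\delta_{a+1}\beta\delta_a^{-1}$ from $w_a$ to $w_{a+1}$ sends $i+s_a$ to $i+s_{a+1}$. Its cost is at least $2(p-1)$ by Proposition 2(3), and at most $2e+D$. Thus $D\ge2(p-e-1)$.

The last assertion follows from $d(w_a,w_{a+1})\le2$. ■

Two choices of the period give two lower bounds.

**Theorem 11** *Let $r\ge C$ and $n\ge3Cr$.*

- *Some $o\in\{0,1\}^n$ satisfies $\kappa(B_r(o))\ge\sqrt r-1$.*
- *For some $o\in\{0,1\}^n$, every Oracle $R$ for $B_r(o)$ satisfies $\kappa(R)+\mathrm{err}(R)\ge r$.*

**Proof** For the first item, let $k$ be the largest integer with $(k+1)^2<r$, and take $p=r+k+1$. By (1), each $w_a$ is within $k+1$ of the ball. If $\kappa(R)\le k$, Proposition 5 gives $e\le(k+1)^2\le r-1$. Lemma 10 then yields $\kappa(R)\ge k+1$, a contradiction. So $\kappa(B_r(o))\ge k+1\ge\sqrt r-1$.

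For the second item, take $p=2r+1$. By (1), each $w_a$ is within $r$ of the ball, so $e\le r+\mathrm{err}(R)$. Lemma 10 gives $\kappa(R)\ge r-\mathrm{err}(R)$. ■

For an exact Oracle on the second ball, Lemma 10 produces two queries within distance 2 whose corrections are at distance $2r$. This is the full diameter of the ball.

The proof uses the error on only $2r+1$ queries. Suppose that each answer has a geometrically distributed error with a fixed parameter, as in the experiments of Becerra-Bonache et al. (2008). By the union bound, all these errors are $O(\log r)$ with probability tending to 1. However the answers are correlated, the Oracle then has Lipschitz constant at least $r-O(\log r)$.

### 4.4 Long Centres Force a Linear Constant

Could the bound $O(\sqrt n)$ be improved to $O(\sqrt r)$? It cannot. The obstruction is now two-dimensional: the centre has two periodic parts, and the radius pays for rotating either of them, but not both.

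**Theorem 12** *There is an integer $C'$ with the following property. For $r\ge2$, let $N=C'r^3$, $x=(0^{r-1}1)^N$, $y=(0^{2r-1}1)^N$ and $o=xyx$. Then $\kappa(B_r(o))\ge r/12$.*

**Proof** Suppose that $R$ is $k$-Lipschitz with $12k<r$. Let $x_a$ be $x$ with its last $a$ letters moved to the front, so that $x_0=x_r=x$. For $g=(a,b)\in\{0,\dots,r\}^2$, put $w_g=x_a\,y\,x_b$ and $u_g=R(w_g)$.

Triangulate this square grid by adding one diagonal to each cell. Adjacent vertices $g,g'$ satisfy $d(w_g,w_{g'})\le4$. So we can choose an alignment $\beta_{g,g'}$ from $u_g$ to $u_{g'}$ of cost at most $4k$.

We also choose alignments $\alpha_g$ from $o$ to $u_g$ of cost at most $r$. At inner vertices the choice is arbitrary. For the boundary, write $\bar a=a$ if $a\le r/2$, and $\bar a=a-r$ otherwise. Translating the three parts of $o$ by $\bar a$, $0$ and $\bar b$ aligns $o$ with $w_g$ at cost $2|\bar a|+2|\bar b|$. On the boundary one of $\bar a,\bar b$ vanishes, so this cost is at most $r$. There $u_g=w_g$, and we let $\alpha_g$ be this alignment.

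*Mark* an integer if it is the index of an unpaired or mismatched position, in either string, of any chosen alignment. There are $O(r^3)$ marks. Each is within $3r$ of at most seven occurrences of $1$ in $o$.

If $C'$ is large enough, each of the three parts of $o$ therefore contains an occurrence of $1$ that is more than $3r$ away from all marks and from both ends of its part. Call these positions $i_1,i_0,i_2$, from left to right. Let $\sigma_j(g)$ be the shift of $\alpha_g$ at $i_j$.

For adjacent $g,g'$, consider the alignment $\gamma=\alpha_{g'}^{-1}\beta_{g,g'}\alpha_g$ from $o$ to itself. Its cost is at most $2r+4k<3r$.

- *Claim 1: $\gamma$ pairs each $i_j$, with a shift $t_j$ such that $|\sigma_j(g)-\sigma_j(g')-t_j|\le4k$. Moreover, $r$ divides $t_1$ and $t_2$, and $2r$ divides $t_0$.*

  Each of the three alignments moves a position by at most $r$. Starting from $i_j$, we thus meet only unmarked indices, so every step is defined and joins equal letters. Hence $i_j+t_j$ carries a $1$ in the same part of $o$, which gives the divisibility. By Proposition 2(2) and the absence of marks, $\alpha_{g'}$ has the same shift at $i_j+t_j$ as at $i_j$. So $t_j-\sigma_j(g)+\sigma_j(g')$ is a shift of $\beta_{g,g'}$.

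- *Claim 2: $|t_1|+|t_2|\le r$.*

  Proposition 2(3) gives $2|t_0|<3r$, so $t_0=0$. Applied to $i_1<i_0<i_2$, it then gives $2|t_1|+2|t_2|<3r$. Both shifts are multiples of $r$, and the claim follows.

Put $m(g,g')=(t_1,t_2)/r\in\mathbb Z^2$. Along a closed walk of length two or three, Claim 1 shows that the values $t_j$ sum to a multiple of $r$ of absolute value at most $12k<r$. This sum is therefore zero. So $m$ is antisymmetric and sums to zero around every triangle. Since the square is simply connected, there is a map $F$ from the vertices to $\mathbb Z^2$ with
$$F(0,0)=(0,0),\qquad F(g')-F(g)=m(g,g').$$

On the boundary, $(\sigma_1,\sigma_2)=(\bar a,\bar b)$. Since $4k+1<r$, Claim 1 determines $m$ on the boundary edges, and gives
$$F(a,b)=\big(\mathbf 1_{a>r/2},\ \mathbf 1_{b>r/2}\big)$$
there. The boundary is thus mapped once around the unit square. The sum of $\det(F(g),F(g'))$ over its counterclockwise edges is $2$.

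By Claim 2, the images of the vertices of any triangle are pairwise at $\ell_1$-distance at most 1. Two of them must coincide, so the corresponding sum around the triangle is $0$. When we add these sums over all triangles, the inner edges cancel. We obtain $0=2$, a contradiction. ■

Combining Theorems 8 and 12 with Theorem 11 for $r=\lfloor n/(3C)\rfloor$, we obtain the answer for balls.

**Corollary 13** *The largest value of $\kappa(B_r(o))$ is $\Theta(\sqrt n)$ over balls with $|o|=n$, and $\Theta(r)$ over balls of radius $r$.*

All these lower bounds use binary centres with $r\le|o|$. In the terminology of Becerra-Bonache et al. (2008), they hold already for very good balls.

## 5. Correcting into a Regular Language

### 5.1 The Same Oracle Works

For a regular language, the deformation simply erases the query from its right end.

**Theorem 14** *If $L$ is recognized by a finite automaton with $Q$ states, then $L$ has a polynomial-time Oracle $R$ with $\kappa_n(R)\le6\sqrt n+2Q$ for every $n$.*

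**Proof** Let $H_t$ delete the last $t$ letters. Any prefix of a string of $L$ can be completed into $L$ with at most $Q-1$ letters. Together with Proposition 6, this gives the conditions of Lemma 7 with $c=Q-1$. Every string of length at most $n$ has settled, at $\lambda$, by time $n$. Closest strings can be computed in polynomial time (Wagner, 1974). ■

Many languages do much better. For instance, sorting the letters of a binary string is a 1-Lipschitz Oracle for $0^*1^*$. We now build languages for which the choice between a bounded constant and $\sqrt n$ is made by topology.

### 5.2 The Language of a Simplicial Complex

Let $K$ be a simplicial complex on $V=\{1,\dots,q\}$, that is, a family of subsets of $V$ that contains all singletons and is closed under taking subsets. Write $\|\cdot\|$ for the $\ell_1$ norm, and put
$$\Delta=\{x\in\mathbb R_{\ge0}^q:\|x\|=1\},\qquad |K|=\{x\in\Delta:\operatorname{supp}x\in K\}.$$
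The complex is *contractible* if the identity of $|K|$ is homotopic to a constant map. For $z\in\mathbb N^q$, let $\mathrm{sort}(z)=1^{z_1}2^{z_2}\cdots q^{z_q}$.

**Definition 15 (Language of a Complex)** *The language $L_K$ consists of the strings over $V\cup\{\mathtt a,\mathtt b\}$ such that:*

- *the factor $\mathtt{ab}$ does not occur;*
- *the letters from $V$, read in order, spell $\mathrm{sort}(z)$ for some $z$ with $\operatorname{supp}z\in K$.*

This language is regular, and a deterministic finite automaton (DFA) for it can be computed from $K$.

The second condition describes a cone over $|K|$. On its own it would let the Oracle escape through the apex, by erasing the letters from $V$. The first condition prevents this: a letter that separates many $\mathtt a$'s from many $\mathtt b$'s is cheap to change but expensive to remove.

We use two elementary facts. First, for nonzero vectors,
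$$\left\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\right\|\le\frac{2\|y-y'\|}{\|y\|}. \tag{2}$$
Second, for $y\in\mathbb R^q_{\ge0}$ with integer sum, define
$$\mathrm{round}(y)_i=\lfloor y_1+\dots+y_i\rfloor-\lfloor y_1+\dots+y_{i-1}\rfloor.$$
This vector of $\mathbb N^q$ has the same sum as $y$ and differs from it by less than 1 in each coordinate. In particular, its support is contained in that of $y$.

**Proposition 16** *If $K$ is contractible, then $\kappa(L_K)<\infty$.*

**Proof** Every continuous map from a sphere to $|K|$ extends over the ball it bounds. So the identity of $|K|$ extends, face by face, to a continuous map $\Delta\to|K|$.

We apply the relative simplicial approximation theorem (Zeeman, 1964). It states that a continuous map between finite complexes that is simplicial on a subcomplex can be replaced by a simplicial map with the same restriction, after finitely many barycentric subdivisions of the domain that leave this subcomplex intact. We obtain a piecewise linear, hence Lipschitz, map $\rho:\Delta\to|K|$ that fixes $|K|$.

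Extend $\rho$ to $\mathbb R^q_{\ge0}$ by $\rho(0)=0$ and $\rho(z)=\|z\|\,\rho(z/\|z\|)$. By (2), the extension is Lipschitz.

The Oracle works in two steps. The first inserts the letter $1$ inside every factor $\mathtt{ab}$. This step is 3-Lipschitz, since an edit affects only the insertions next to it.

The second step counts the letters from $V$, obtaining a vector $z$, and overwrites them in place by $\mathrm{sort}(\mathrm{round}(\rho(z)))$. The result is in $L_K$, and neither step changes a string of $L_K$.

It remains to show that the second step is Lipschitz. It replaces the $j$-th letter from $V$ by the least $i$ with
$$j\le\rho(z)_1+\dots+\rho(z)_i.$$
One edit changes $z$ by at most 2 in norm, so it moves these $q$ thresholds by at most some constant $M$. It changes the rank $j$ of each unedited letter by at most 1. An unedited letter can thus be overwritten differently only if its rank is within $M+1$ of a threshold. The two outputs are at distance at most $1+q(2M+3)$. ■

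**Proposition 17** *If $\kappa_n(L_K)\le k$ for some integers $k\ge1$ and $n\ge144q^3k^2$, then $K$ is contractible.*

**Proof** Let $R$ be an Oracle with $\kappa_n(R)\le k$. Put $s=16q^3k$, $m=2k+2$ and $Z=\{z\in\mathbb N^q:\|z\|=s\}$. For $z\in Z$ with $\mathrm{sort}(z)=v_1\cdots v_s$, consider the string of $s$ blocks
$$w_z=(\mathtt a^mv_1\mathtt b^m)\cdots(\mathtt a^mv_s\mathtt b^m).$$
Its length is $s(4k+5)\le n$, and it belongs to $L_K$ whenever $\operatorname{supp}z\in K$.

- *Claim 1: $R(w_z)$ contains at least $s/2$ letters from $V$.*

  The string $w_z$ is within $s$ substitutions of $w_{(s,0,\dots,0)}\in L_K$. By Proposition 5, it has an alignment with $R(w_z)$ of cost at most $(k+1)s=ms/2$. A block in which no $\mathtt a$, or no $\mathtt b$, is paired with an equal letter contributes at least $m$ to this cost. So at least $s/2$ blocks have both a matched $\mathtt a$ and a matched $\mathtt b$. Since $R(w_z)$ avoids $\mathtt{ab}$, a letter from $V$ lies between their two images. Different blocks give different such letters.

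Count the letters from $V$ in $R(w_z)$, and divide the resulting vector by its norm. This gives a point $f(z)\in|K|$. If $\operatorname{supp}z\in K$, then $f(z)=z/s$.

- *Claim 2: if $z,z'\in Z$ differ by at most 1 in each coordinate, then $\|f(z)-f(z')\|\le1/(2q)$.*

  Each of the $q$ partial sums changes by at most $q$, so $w_z$ and $w_{z'}$ differ in at most $q^2$ positions. Their corrections are within distance $kq^2$, and the two count vectors differ by at most $2kq^2$ in norm. By Claim 1 and (2), $\|f(z)-f(z')\|\le8kq^2/s=1/(2q)$.

We now interpolate. For $x\in\Delta$, give $z\in Z$ the weight $\max(0,1-\|z-sx\|_\infty)$, and call $z$ *active* if this weight is positive. The vector $\mathrm{round}(sx)$ is active. Any two active vectors differ by at most 1 in each coordinate, and every active vector has its support in $\operatorname{supp}x$.

Let $\bar f(x)\in\Delta$ be the weighted average of the points $f(z)$. It depends continuously on $x$. By Claim 2, it is within $1/(2q)$ of $f(z)$ for each active $z$. Its coordinates exceeding $1/(2q)$ therefore lie in $\operatorname{supp}f(z)$, which belongs to $K$. There is at least one such coordinate, since the coordinates sum to 1.

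Subtract $1/(2q)$ from each coordinate of $\bar f(x)$, replace negative values by $0$, and normalize. This defines a continuous map $g:\Delta\to|K|$.

If $x\in|K|$, then $f(z)=z/s$ for every active $z$, so $\operatorname{supp}g(x)\subseteq\operatorname{supp}x$. The segment from $x$ to $g(x)$ therefore stays in $|K|$. The identity of $|K|$ is thus homotopic to the restriction of $g$. This restriction factors through the convex set $\Delta$, so it is homotopic to a constant. ■

### 5.3 No Algorithm Can Tell

We need the following consequence of a theorem of Novikov.

**Theorem 18 (see Volodin et al., 1974, §10; Tancer, 2016, Appendix)** *It is undecidable whether a given finite simplicial complex is contractible.*

**Theorem 19** *From a finite simplicial complex $K$ one can compute a DFA over $\{0,1\}$ whose language $L$ satisfies:*

- *$\kappa(L)<\infty$ if $K$ is contractible;*
- *$\kappa_n(L)=\Theta(\sqrt n)$ otherwise.*

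*Hence the order $\sqrt n$ in Theorem 14 is optimal, and it is undecidable whether the language of a binary DFA has a Lipschitz Oracle.*

**Proof** For $L_K$ itself, the two items follow from Propositions 16 and 17 and Theorem 14. Only the alphabet remains to be reduced.

Number the letters of $V\cup\{\mathtt a,\mathtt b\}$ from $1$ to $\ell=q+2$. Let $h$ be the morphism that sends the $i$-th letter to $0^i1$, and put $L=h(L_K)$. The map $h$ multiplies lengths and distances by at most $\ell+1$.

Decode a binary string by writing the $i$-th letter for each maximal run of zeros of length $i\le\ell$, and nothing for longer runs. This map $D$ satisfies $Dh=\mathrm{id}$ and does not increase length. It is 2-Lipschitz, since an edit replaces at most two consecutive runs of zeros by at most two.

If $R$ is an Oracle for $L_K$, then $hRD$ is one for $L$. If $R'$ is an Oracle for $L$, then $DR'h$ is one for $L_K$. With Proposition 5, this gives
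$$\kappa(L)\le2(\ell+1)\,\kappa(L_K),\qquad \kappa_n(L_K)\le2(\ell+1)\,\kappa_{(\ell+1)n}(L).$$
So the first item and the lower bound in the second pass from $L_K$ to $L$. The upper bound is Theorem 14, and undecidability follows from Theorem 18. ■

Even when a Lipschitz Oracle exists, her constant can be enormous.

**Corollary 20** *There is no computable function $\varphi$ such that $\kappa(L)\le\varphi(Q)$ whenever $L$ has a binary DFA with $Q$ states and $\kappa(L)<\infty$.*

**Proof** Contractibility is semi-decidable. Indeed, one can search for the simplicial map $\rho$ in the proof of Proposition 16, and a retract of $\Delta$ is contractible.

Suppose that $\varphi$ exists, and take the $Q$-state DFA of Theorem 19. Then $K$ is not contractible if and only if $\kappa_n(L)>\varphi(Q)$ for some $n$.

For each $n$, this inequality can be decided. Since $\lambda\in L$, an Oracle with $\kappa_n(R)\le\varphi(Q)$ maps strings of length at most $n$ to strings of length at most $n\varphi(Q)$. There are only finitely many such tables to examine. So non-contractibility would also be semi-decidable, contradicting Theorem 18. ■

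## 6. Discussion and Conclusion

Continuity of corrections is automatic for disks in the plane, but it cannot be assumed for strings. For some balls and some regular languages, no Oracle has a constant below the order $\sqrt n$, whatever her accuracy or computing power. One simple construction reaches this order in both cases. A model of approximate Oracles that covers all balls must therefore let the constant grow with the target, or weaken the requirement.

Several questions remain. Corollary 13 is tight in each parameter separately, but we have not determined the joint dependence on $n$ and $r$. In particular, our bounds do not match when $n$ is much larger than $r$ and much smaller than $r^4$, or when $r$ is much larger than $n$. Our difficult centres are also built from periodic strings, and we do not know what happens for a random centre.

One natural weakening is continuity in expectation for a randomized Oracle, in the spirit of Varma and Yoshida (2021). Our arguments force a jump somewhere, but an approximate Oracle could choose its location at random.

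Finally, the languages of Theorem 19 exhibit only two behaviours, bounded and $\Theta(\sqrt n)$. We do not know whether a regular language can have an intermediate rate, or whether a context-free language can exceed $\sqrt n$.
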